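# A Short Proof of the Quadratic Bound for Clique-Picking Components via a Separator Scan

Claude

*Autonomous unpublished manuscript*

## Abstract

To count Markov equivalent DAGs, the Clique-Picking algorithm needs the undirected components that remain when each maximal clique of a connected chordal graph is placed first. The main theorem of Liu, He and Guo (2025) states that, given a clique tree with $m$ nodes, all these components can be found in $\mathcal O(m^2)$ steps, where an operation on vertex sets is one step and a component is stored as a list of residuals. We give a short proof of this bound, in the same cost model and for every clique tree. One downward scan, with at most one inclusion test per clique, finds the components for one root, so nothing has to be transferred between roots. We also recover their super clique theorem for trees built by maximum cardinality search. Their transfer operation, as printed, fails on a graph with six vertices, and we prove a corrected version.

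## 1. Introduction

Observational data usually determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). The size of that class measures the remaining uncertainty. Computing it reduces to counting the acyclic orientations without v-structures of an undirected connected chordal graph (UCCG) (Verma & Pearl, 1990; Andersson et al., 1997).

He et al. (2015) count these orientations by fixing a source vertex and recursing on the components that stay undirected. Ghassami et al. (2019) carry out this recursion on a clique tree. Wienöbst et al. (2021; 2023) fix a whole maximal clique instead, and their Clique-Picking algorithm runs in polynomial time. On a UCCG $G=(V,E)$ with $m$ maximal cliques, it spends $\mathcal O(m(|V|+|E|))$ time finding the components for all root cliques.

Liu et al. (2025) state an $\mathcal O(m^2)$ bound for this step, counting set operations at unit cost. Theirs is the only published argument for the bound that we know. It first describes the components through *super cliques*, using D-numberings and an exchange lemma for clique sequences. It then tracks the super cliques, in three cases, as the root moves along the tree. This paper makes the following contributions.

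1. We prove the $\mathcal O(m^2)$ bound, in the same cost model, for every clique tree (Theorem 4.1). The whole proof consists of three elementary facts in Section 2.2 and the argument in Appendix A. It needs no exchange lemma, no transfer between roots and no analysis of a graph search.
2. We deduce the super clique theorem of Liu et al. for trees built by maximum cardinality search (MCS) (Corollary 5.2).
3. We show that their printed transfer operation can return wrong components, so their correctness statement cannot be proved literally. We repair the operation within the same bound (Section 6).

The ingredients have precedents. Grouping cliques by strict inclusion of separators is the idea behind super cliques, and is close to the *flowers* of Wienöbst et al. (2021). As we recall it, Wienöbst's `cliquepicking` software also splits the clique tree into flowers by a traversal from each root, so we do not claim the traversal as new. Our argument for forced edges is the first rule of Meek (1995), in a form close to the *emission condition* of Ghassami et al. (2019). That condition is checked vertex by vertex, whereas we make one test per clique. Showing that an edge is undirected by placing either endpoint first follows Wienöbst et al. (2021). What we add is the short direct proof and the correction.

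Sections 2 and 3 fix the notation and the problem. Section 4 states the algorithm and the main theorem. Sections 5 and 6 treat super cliques and their transfer. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Markov Equivalent DAGs

Let $G=(V,E)$ be a UCCG. Its MEC consists of its acyclic orientations without v-structures. An ordering of $V$ is *perfect* if the earlier neighbors of each vertex are pairwise adjacent. By the definition of a v-structure, the perfect orderings are exactly the topological orderings of the DAGs in the MEC.

For a maximal clique $K$, let $G^K$ be the union of the DAGs given by the perfect orderings that begin with the vertices of $K$. Thus an edge $uv$ is directed $u\to v$ in $G^K$ if $u$ precedes $v$ in all these orderings, and is undirected if both orders occur. Let $\mathcal C_G(K)$ be the set of connected components of $G^K[V\setminus K]$ after its directed edges are deleted.

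### 2.2. Rooted Clique Trees

A *clique tree* is a tree on the maximal cliques of $G$ in which the cliques containing any given vertex form a subtree. Every UCCG has one (Blair & Peyton, 1993). This is the only result on chordal graphs that the main proof quotes.

Given a root, number the cliques $K_1,\dots,K_m$ so that every parent $K_{\mathrm{pa}(p)}$ comes before its child $K_p$. The *separator* and *residual* of $K_p$ are
$$S_p=K_p\cap K_{\mathrm{pa}(p)},\qquad R_p=K_p\setminus S_p,$$
with $S_1=\emptyset$. Let $K_{\tau(v)}$ be the topmost clique containing $v$. Then $v\in R_p$ exactly when $\tau(v)=p$, so the residuals partition $V$. They are nonempty because the cliques are maximal. We use three facts.

**(F1)** *If $v\in K_p$, then $K_p$ is at or below $K_{\tau(v)}$, and every clique between them contains $v$. If $v\in S_p$, then $\tau(v)<p$.* This restates the subtree property.

**(F2)** *If $u$ and $v$ are adjacent and $\tau(u)\le\tau(v)$, then $u\in K_{\tau(v)}$.* A maximal clique containing both vertices is at or below both $K_{\tau(u)}$ and $K_{\tau(v)}$. Hence $K_{\tau(v)}$ lies between it and $K_{\tau(u)}$.

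**(F3)** *Every vertex of a UCCG begins some perfect ordering.* Root a clique tree at a clique containing the vertex, put the vertex first, and sort the rest by $\tau$. By (F2), the earlier neighbors of any $v$ lie in $K_{\tau(v)}$.

## 3. The Component Step of Clique-Picking

Clique-Picking computes the size of the MEC as a weighted sum, over the maximal cliques $K$, of the products $\prod_{J\in\mathcal C_G(K)}\mathrm{Size}(J)$. Our task is to produce all the sets $\mathcal C_G(K)$ from a given clique tree.

We count cost as Liu et al. (2025) do in the proof of their Theorem 4.2. An intersection, difference or inclusion test of vertex sets is one step. A component is returned as a list of references to the residuals that make up its vertex set. The bounds below concern this task and this model.

## 4. The Separator Scan Algorithm

The algorithm cuts the rooted tree into subtrees, called *blocks*. The root is a block by itself, and each of its children opens a new block. Any other clique joins its parent's block if its separator strictly contains the separator of that block's top clique. Otherwise it opens a new block. The label $h(p)$ records the top of the block containing $K_p$.

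> **Algorithm 1** Separator Scan
>
> **Input:** a clique tree $T$ of a UCCG $G$.
> **Output:** $\mathcal C_G(K)$ for every maximal clique $K$.
>
> For each maximal clique $K$:
>
> 1. Root $T$ at $K$, number the cliques $K_1=K,K_2,\dots,K_m$ with parents first, and form all $S_p$ and $R_p$.
> 2. Set $h(1)\leftarrow1$. For $p=2,\dots,m$, let $q=h(\mathrm{pa}(p))$ and set
> $$h(p)\leftarrow\begin{cases}q&\text{if } q\ne1\text{ and }S_q\subsetneq S_p,\\ p&\text{otherwise.}\end{cases}$$
> 3. For each $q\neq1$ with $h(q)=q$, output the list $(R_p:h(p)=q)$.

**Theorem 4.1.** *For any UCCG $G$ with $m$ maximal cliques and any clique tree of $G$, Algorithm 1 returns $\mathcal C_G(K)$ for every maximal clique $K$. In the cost model of Section 3, it takes $\mathcal O(m)$ steps per root and $\mathcal O(m^2)$ steps in total.*

**Example 4.2.** Let $G$ consist of the path $b-c-d-e$, a further vertex $a$, and a vertex $x$ adjacent to all five. Its maximal cliques are
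$$K_1=\{x,b,c\},\quad K_2=\{x,c,d\},\quad K_3=\{x,d,e\},\quad K_4=\{x,a\},$$
and $K_4-K_1-K_2-K_3$ is a clique tree. From the root $K_1$, the only test is $\{x,c\}\subsetneq\{x,d\}$. It fails, and the components are $\{a\}$, $\{d\}$ and $\{e\}$. From the root $K_4$, the first separator is $\{x\}$, and both later separators strictly contain it. The only component is then $\{b,c,d,e\}$.

## 5. Blocks, Super Cliques and Undirected Components

Fix a root $K_1$. For each $q$ with $h(q)=q$, write
$$B_q=\{K_p:h(p)=q\},\qquad W_q=\bigcup_{h(p)=q}R_p .$$
The block $B_q$ is a subtree with top $K_q$. The sets $W_q$ partition $V$, and $W_1=K_1$. Theorem 4.1 rests on the following description.

**Theorem 5.1.** *For any clique tree of a UCCG $G$ and any root $K_1$,*
$$\mathcal C_G(K_1)=\{\,G[W_q] : h(q)=q\ne1\,\}.$$

Liu et al. (2025) call a non-root clique $K_q$ a *header* if no non-root ancestor has a separator strictly contained in $S_q$. Its *tails* are its descendants $K_p$ with $S_q\subsetneq S_p$. A header and its tails form a *super clique*.

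Their trees come from the MCS construction of Blair and Peyton (1993). This construction attaches each new clique to the clique in which the last visited vertex of its separator first appeared. Therefore
$$S_p\cap R_{\mathrm{pa}(p)}\neq\emptyset\qquad\text{for all }p>1. \tag{M}$$
The next statement thus contains their Theorem 5.3.

**Corollary 5.2.** *If a rooted clique tree satisfies (M), its super cliques are exactly its non-root blocks. Hence $\mathcal C_G(K_1)$ has one member for each super clique, induced by the union of its residuals.*

The choice of parents matters here, and an MCS numbering alone is not enough. In the path $\{a,b\},\{b,c\},\{b,d,e\},\{b,d,f\}$, rooted at its first clique, the last clique is a tail of two headers. Theorem 5.1 needs no condition on the tree.

## 6. The Transfer Operation

This section is not needed for Theorem 4.1. When the root moves to an adjacent clique, Algorithm 4 of Liu et al. (2025) merges the old root only with super cliques headed by its *children*. This can merge too little.

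The tree of Example 4.2 is the MCS tree for the visiting order $x,b,c,d,e,a$. Its super cliques are $\{K_2\}$, $\{K_3\}$ and $\{K_4\}$. Moving the root from $K_1$ to $K_4$, their operation merges $K_1$ with $\{K_2\}$ and keeps $\{K_3\}$. It returns the two components $\{b,c,d\}$ and $\{e\}$. However, $(x,a,b,c,d,e)$ and $(x,a,e,d,c,b)$ are both perfect, so the edge $d-e$ is undirected in $G^{K_4}$.

To repair the operation, let $K$ and $K'$ be adjacent in the tree and put $S=K\cap K'$. Let $A$ be the set of cliques reachable from $K$ along tree edges whose separators strictly contain $S$, including $K$ itself. Define $A'$ in the same way from $K'$. Then $A'$ is a block for the root $K$, and $A$ is a block for the root $K'$.

**Proposition 6.1.** *In any clique tree, the blocks for the root $K'$ are obtained from those for the root $K$ as follows:*

1. *merge the blocks contained in $A$ into the single block $A$;*
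2. *replace $A'$ by the blocks found by scanning the subtree $A'$ from the root $K'$;*
3. *keep all other blocks.*

*With this operation in place of their Algorithm 4, Algorithm 2 of Liu et al. (2025), started from an MCS tree, returns every $\mathcal C_G(K)$ in $\mathcal O(m^2)$ steps in the model of Section 3.*

## 7. Conclusion

The components for one root clique can be read off any clique tree by comparing each separator with at most one earlier separator. With set operations at unit cost, repeating this scan for every root gives the quadratic bound. The super clique description and a correct transfer operation both follow from the same scan.

## A. Proof of the Main Theorem

*Proof of Theorem 5.1.* Whenever $h(p)=q$, we have
$$S_q\subseteq K_p\subseteq S_q\cup W_q. \tag{1}$$
Both inclusions are clear for $p=q$. For the other cliques of $B_q$, the first comes from the test in the scan. The second follows by induction down the block, since $K_p\subseteq K_{\mathrm{pa}(p)}\cup R_p$.

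Next, for every $v\in W_r$,
$$\text{the neighbors of } v \text{ in } \textstyle\bigcup_{q<r}W_q \text{ are exactly the vertices of } S_r. \tag{2}$$
Indeed, a vertex $z\in S_r$ lies in a set $W_q$ with $q\le\tau(z)<r$, and it is adjacent to $v$ by (1). Conversely, let $u\in W_q$ be a neighbor of $v$ with $q<r$. By (F2), either $u\in K_{\tau(v)}$ or $v\in K_{\tau(u)}$. By (1), either $u\in S_r$ or $v\in S_q$. The latter is impossible because $\tau(v)\ge r>q$.

*Each $G[W_q]$ is connected.* Let $v\in W_q\setminus R_q$. The clique $K_{\tau(v)}$ passed the test, so there is a vertex $u\in S_{\tau(v)}\setminus S_q$. It is adjacent to $v$, lies in $W_q$ by (1), and has $\tau(u)<\tau(v)$. Repeating this step gives a path in $W_q$ from $v$ to the clique $R_q$.

*Edges inside a set $W_r$ are undirected.* Each $G[W_q]$ is now known to be a UCCG. Choose any perfect ordering of each, and concatenate them by increasing $q$. By (2), the earlier neighbors of $v\in W_r$ consist of the clique $S_r$ and a clique inside $W_r$, and these two are completely joined. So the concatenation is perfect, and it begins with $K_1$. By (F3), either endpoint of an edge of $G[W_r]$ can be placed first within $W_r$.

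*Edges between different sets are directed.* Fix a perfect ordering that begins with $K_1$. Let $u\in W_q$ and $v\in W_r$ be adjacent, with $q<r$. We show by induction on $q$ that $u$ precedes $v$. This is clear for $q=1$, so let $q>1$.

By (2) and (1), $u\in K_{\tau(v)}$. Hence the tree path from $K_{\tau(u)}$ to $K_{\tau(v)}$ runs downward, and all its cliques contain $u$. Let $K_p$ be its first clique outside $B_q$. The test $S_q\subsetneq S_p$ failed, although $u\in S_p\setminus S_q$. So there is a vertex
$$z\in S_q\setminus S_p .$$
By (1), $z\in K_{\mathrm{pa}(p)}$, and therefore $z\notin K_p$. The subtree property gives $z\notin K_{\tau(v)}$. Since $\tau(z)<q<\tau(v)$, fact (F2) shows that $z$ and $v$ are not adjacent.

By (2) and the induction hypothesis, $z$ is an earlier neighbor of $u$. The ordering is perfect, so $v$ cannot also be one. Thus $u$ precedes $v$.

The undirected edges of $G^{K_1}$ are therefore exactly the edges of the connected graphs $G[W_q]$, which proves the theorem. $\square$

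*Proof of Theorem 4.1.* Theorem 5.1 shows that the output is correct for each root. For one root, the algorithm traverses a tree with $m$ nodes, forms $m$ separators and residuals, makes fewer than $m$ inclusion tests, and puts each non-root residual in one list. This takes $\mathcal O(m)$ steps, and there are $m$ roots. $\square$

## B. Proofs for Super Cliques and Their Transfer

*Proof of Corollary 5.2.* Let $K_a$ be a non-root ancestor of $K_p$ with $S_a\subsetneq S_p$. Consider any clique $K_j\neq K_a$ on the path from $K_a$ to $K_p$. The subtree property gives $S_a\subseteq S_j$. By (M), $S_j$ contains a vertex $v$ with $\tau(v)=\mathrm{pa}(j)\ge a$, and $v\notin S_a$ by (F1). Hence $S_{h(a)}\subseteq S_a\subsetneq S_j$. Every such $K_j$ therefore joins the block of $K_a$, and $h(p)=h(a)\ne p$.

Conversely, if $h(p)\ne p$, then $K_{h(p)}$ is a non-root ancestor of $K_p$ with $S_{h(p)}\subsetneq S_p$. So the headers are the tops of the non-root blocks, and the tails of a header are the other members of its block. Theorem 5.1 gives the last assertion. $\square$

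*Proof of Proposition 6.1.* Let $C\notin A\cup A'$ be adjacent in the tree to some $P\in A\cup A'$. By symmetry, assume $P\in A$. For both roots, $P$ is the parent of $C$, and $C\cap P$ does not strictly contain $S$. For the root $K'$, the block of $P$ has top separator $S$, so $C$ opens a block. For the root $K$, either $P=K$, or the top of the block of $P$ lies in $A\setminus\{K\}$ and its separator contains $S$. In both cases $C$ again opens a block.

Below a clique that opens a block, the scan uses only the separators of that clique and its descendants. So the two partitions agree outside $A\cup A'$, and $A\cup A'$ is a union of blocks in both. For the root $K$, these blocks are $A'$ and a partition of $A$. For the root $K'$, they are $A$ and a partition of $A'$. Scanning $A'$ alone finds this last partition, because the label of a clique depends only on its path from the root. This proves the rule, which takes $\mathcal O(m)$ steps.

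Algorithm 2 of Liu et al. starts from the super cliques of the MCS tree. By Corollary 5.2 these are its non-root blocks, which one scan finds. It then reaches each further root from its parent, which has already been treated. Each of these $m-1$ moves copies $\mathcal O(m)$ references, reverses one tree edge, updates the separators and residuals of its two ends, and applies the transfer. By induction it obtains the blocks for every root in $\mathcal O(m^2)$ steps, and Theorem 5.1 identifies the components. $\square$
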